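\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\WFOMC}{\textup{WFOMC}}

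\title{Two-Variable Model Counting with Counting Quantifiers and Rational Weights:\\ Beating the Bound by Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an asymptotically faster exact algorithm for weighted first-order model counting (WFOMC) in two-variable logic with counting quantifiers.
The sentence is fixed, its predicates are unary or binary, and its weights are fixed rationals.
In the known worst-case bounds, the degree in the domain size $n$ is the number $p$ of valid cells times a factor that grows with the counting parameters.
We show that universal two-variable sentences can be handled deterministically in time $n^{3p/8+O(1)}$.
The same bound holds after adding any number of conjuncts $\forall x\exists^{=k}y\,R(x,y)$, provided that every counted pair is counted at both of its ends, as in regular graphs.
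Without that proviso, the time is $n^{3p/4+O(1)}$.
The $O(1)$ is an absolute constant, so the counting parameters do not affect the degree.
All three bounds are cases of one theorem, which also allows cardinality constraints, at a known extra cost, and $m$ counting quantifiers under equivalences, with $2^mp$ in place of $p$.
The main tool is a reduction of three-party exponential sums with arbitrary quadratic exponents to matrix multiplication.
\end{abstract}

\section{Introduction}
Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on $n$ elements.
It underlies lifted inference in statistical relational models \cite{vdb11a}, and it expresses many enumeration problems.
A language is \emph{domain-liftable} if, for each of its sentences, the count can be found in time polynomial in $n$.
The two-variable fragment \fotwo{} is domain-liftable \cite{vdb11b,vdb14}, and so is its extension \ctwo{} by counting quantifiers \cite{kuzelka}.
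Three variables already give $\#\mathrm{P}_1$-hard problems \cite{beame}.

The degrees of these polynomials are large.
For \fotwo{}, the standard algorithm visits all distributions of the elements among the $p$ valid cells, so its degree is about $p$.
For \ctwo{}, T\'oth and Ku\v{z}elka \cite{tk} obtained a degree in which $p$ is multiplied by a quadratic function of each counting parameter, and they asked for a better one.
Sun et al.\ \cite{sun} made the dependence linear.

In this paper, we remove that dependence and also bring the coefficient of $p$ well below one.
For rational weights and sentences in the normal form of \cite{tk}, over unary and binary predicates, we prove the bound
\[
n^{\alpha+\frac{\omega}{6}(q+d)+O(1)}.
\]
Here $\omega\le 9/4$ is the exponent of matrix multiplication, and $\alpha$ accounts for the cardinality constraints of the input.
The parameters $d\le q$ count certain classes of cells.
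With $m$ counting quantifiers, $q\le 2^mp$.
If all of them occur as conjuncts $\forall x\exists^{=k}y\,R(x,y)$, then $q\le p$.
If, moreover, every counted pair is counted at both ends, then $d=0$ and the degree is at most $\alpha+3p/8+O(1)$.
This last case includes all universal \fotwo{} sentences.
The constants are large, and we make no claim about practical running times.

Section~\ref{sec:background} fixes the setting.
Section~\ref{sec:sums} rewrites WFOMC as a sum over a box of dimension $q+d$.
Section~\ref{sec:three} develops the algorithm for three-party sums.
In Section~\ref{sec:bound}, we split the box among three parties and prove the bound.
Examples follow in Section~\ref{sec:examples}, earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
We write $[n]=\{1,\dots,n\}$ and use multi-indices: $y!=\prod_i y_i!$ and $X^y=\prod_iX_i^{y_i}$.
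The coefficient of $X^y$ in $F$ is $[X^y]F$.
Time is measured on a random-access machine with logarithmic cost.
An $O(1)$ \emph{in an exponent} is always an absolute constant.
Multiplicative constants, which we often suppress, may depend on the sentence and the weights.
We assume throughout that $n$ is large enough.

\subsection{Sentences and Weighted Model Counting}
Vocabularies consist of unary and binary predicates.
Each predicate $P$ has weights $w(P),\overline w(P)\in\Q$.
The weight of a structure on $[n]$ is the product of $w(P)$ over its true ground atoms and of $\overline w(P)$ over its false ones, where $P$ is the predicate of the atom.
Summing over the models of $\varphi$ gives $\WFOMC(\varphi,n,w,\overline w)$.

We use the form into which \cite{tk} rewrite an arbitrary \ctwo{} sentence, with the \fotwo{} part Skolemized \cite{vdb14}:
\begin{equation}\label{eq:nf}
\varphi=\bigl(\forall x\forall y\;\psi(x,y)\bigr)\wedge\Upsilon\wedge\bigwedge_{h=1}^m\bigl(\forall x\;P_h(x)\Leftrightarrow\exists^{=k_h}y\;R_h(x,y)\bigr).
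\end{equation}
Here $\psi$ is quantifier-free and $\Upsilon=\bigwedge_c(|Q_c|=l_c)$ is a conjunction of cardinality constraints.
Put $\alpha=\sum_c(\mathrm{arity}(Q_c)+1)$.
A \emph{cell} is a truth assignment to the atoms $P(x)$ and $R(x,x)$.
It is \emph{valid} if it satisfies $\psi(x,x)$.
Let $p$ be the number of valid cells over the predicates of $\psi$.

\begin{definition}
The sentence \eqref{eq:nf} is \emph{unconditional} if $\psi(x,x)$ implies every $P_h(x)$.
It is \emph{two-sided} if it is unconditional and, for every $h$, the formula $\psi(x,y)\wedge\psi(y,x)\wedge R_h(x,y)$ implies $\bigvee_{h'}R_{h'}(y,x)$.
\end{definition}

Unconditional sentences are those whose counting conjuncts amount to $\forall x\exists^{=k_h}y\,R_h(x,y)$, as in the normal form of \cite{sun}.
Every sentence with $m=0$ is two-sided.

\subsection{Known Bounds}
The bound that we improve is the following.

\begin{theorem}[\cite{tk}, Theorem 3]\label{th:old}
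For $\varphi$ as in \eqref{eq:nf}, WFOMC takes $O\bigl(n^{\alpha'+1+p\prod_h\gamma(k_h)}\bigr)$ arithmetic operations.
Here $\gamma$ is a quadratic function, and $\alpha'$ accounts for $\Upsilon$ and for the cardinality constraints added by the encoding.
\end{theorem}

The algorithm of \cite{sun} has degree linear in each $k_h$.

For every $\varepsilon>0$, two $N\times N$ matrices can be multiplied in $O(N^{\omega+\varepsilon})$ arithmetic operations.
The exponent $\omega$ is the same over $\Q$ and over $\mathbb C$ \cite{bcs}, and $\omega\le9/4$ \cite{openai,li}.
We use this inequality only to state numerical values.

\section{From Sentences to Sums over a Box}\label{sec:sums}

\subsection{Types and Classes}
We treat the condition that a count differs from $k_h$ as no condition, minus the condition that it equals $k_h$.
Accordingly, a \emph{type} is a pair $i=(C,T)$.
Here $C$ is a valid cell over all predicates of $\varphi$, and $T\subseteq[m]$ contains $T_C=\{h:C\models P_h(x)\}$.
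The set $T$ lists the counts that are enforced.
The weight $w_i$ is $(-1)^{|T\setminus T_C|}$ times the weight of $C$.
The \emph{demand} $\mathbf k_i\in\Z^m$ is zero outside $T$.
For $h\in T$, it is $k_h-1$ if $C\models R_h(x,x)$, and $k_h$ otherwise.
Types with a negative demand are discarded.
If no type remains, the count is zero.

Let $i=(C,T)$ and $j=(C',T')$ be types.
Consider the assignments to the atoms $R(x,y),R(y,x)$ that satisfy $\psi(x,y)\wedge\psi(y,x)$ when $x$ has cell $C$ and $y$ has cell $C'$.
Multiply the weight of such an assignment by $t_h$ for each true $R_h(x,y)$ with $h\in T$, and by $t'_h$ for each true $R_h(y,x)$ with $h\in T'$.
Let $r_{ij}(t,t')$ be the sum of these terms, where we set $t_h=t'_h=0$ if $k_h=0$.
Then $r_{ij}(t,t')=r_{ji}(t',t)$.
Give each element $v$ its own tuple of variables $t_v$.
The weighted count of $\varphi$ without $\Upsilon$ is then
\begin{equation}\label{eq:Z}
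Z=\sum_{\iota:[n]\to\text{types}}\ \prod_vw_{\iota(v)}\cdot\Bigl[\prod_vt_v^{\mathbf k_{\iota(v)}}\Bigr]\prod_{u<v}r_{\iota(u)\iota(v)}(t_u,t_v).
\end{equation}

\begin{definition}\label{def:classes}
Regard the weights as indeterminates.
Types $j,j'$ belong to the same \emph{class} if $r_{ij}(t,0)=r_{ij'}(t,0)$ for all $i$.
The class of $j$ is a \emph{target} if $r_{ij}(t,0)$ depends on $t$ for some $i$.
We write $q$ for the number of classes and $d$ for the number of targets.
\end{definition}

\begin{lemma}\label{lem:params}
We have $d\le q\le2^mp$.
If $\varphi$ is unconditional, then $q\le p$.
If it is two-sided, then also $d=0$.
\end{lemma}
\begin{proof}
The polynomial $r_{ij}$ depends on $j=(C',T')$ only through $T'$ and the restriction of $C'$ to the predicates of $\psi$.
In the unconditional case, $T'=[m]$.
Setting $t'=0$ then keeps only assignments in which all $R_{h'}(y,x)$ are false.
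In the two-sided case, all $R_h(x,y)$ are false in those assignments too.
\end{proof}

\begin{example}
Take unit weights.
For $k$-regular graphs with $k\ge1$, there is one type and $r=1+tt'$, so $q=1$ and $d=0$.
For $\forall x\exists^{=1}y\,R(x,y)$, there are two types and every $r_{ij}$ is $(1+t)(1+t')$, so $q=d=1$.
\end{example}

\subsection{Removing the Counting}
We use variables that come in conjugate pairs $X,\bar X$, where $\bar{\bar X}=X$.
Let $\E$ be the linear functional that is multiplicative over distinct pairs and maps $X^a\bar X^b$ to $a!$ if $a=b$, and to $0$ otherwise.
Comparing monomials shows that
\begin{equation}\label{eq:gauss}
\E[\partial_Xf]=\E[\bar Xf],\qquad \E[\exp(SX+S'\bar X)]=\exp(SS')
\end{equation}
for polynomials $f$ and nilpotent scalars $S,S'$.

Put $D=q+d$ and $k=\sum_hk_h$.
Let $L$ be the least power of $8$ above $(k+1)n$.
We write a point of $\N^D$ as $y=(\bn,\bl)$, with a coordinate $n_I$ for each class $I$ and a coordinate $l_J$ for each target $J$.
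Let $\cY$ be the set of $y\in\{0,\dots,L-1\}^D$ with $\sum_In_I=n$.

\begin{lemma}\label{lem:moments}
In time $n^{\alpha+O(1)}$, computing $\WFOMC(\varphi,n,w,\overline w)$ reduces to computing $n^{\alpha+O(1)}$ sums $\sum_{y\in\cY}W(y)M(y)/y!$, where
\[
W(y)=\prod_I\rho_{II}^{\binom{n_I}2}\prod_{I<I'}\rho_{II'}^{n_In_{I'}}\prod_J\beta^{n_Jl_J},
\qquad M(y)=\E\bigl[\bar s^{\,\bn}\bar\zeta^{\,\bl}\exp(G)\bigr].
\]
Here $\rho_{II'}$ and $\beta$ are nonzero integers of $O(\log n)$ bits.
The polynomial $G$ has rational coefficients of $O(\log n)$ bits.
Its monomials come from a fixed finite set, and each contains some $s_I$ and no $\bar s_I$.
\end{lemma}
\begin{proof}
Scaling both weights of a predicate changes the count by a known factor, so let the weights be integers.
Imposing $\Upsilon$ selects one monomial of $Z$, viewed as a polynomial in the weights $w(Q_c)$.
As in \cite{kuzelka}, we obtain it by interpolation from $O(n^\alpha)$ values of $Z$ at integer weights of $O(\log n)$ bits.

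Next, add a scalar $\vartheta$ to every $r_{ij}$.
This makes \eqref{eq:Z} a polynomial of degree at most $n^2$ in $\vartheta$.
It therefore suffices to treat $n^2+1$ integers $\vartheta=O(n^2)$ for which all the constant terms $\rho_{ij}=r_{ij}(0,0)$ are nonzero.
By symmetry, $\rho_{ij}$ depends only on the classes of $i$ and $j$.

Work modulo all $t_{v,h}^{k_h+1}$, so that logarithms and exponentials are finite sums.
Write
\[
\log\bigl(r_{ij}(t,t')/\rho_{ij}\bigr)=\lambda_{ij}(t)+\lambda_{ji}(t')+\mu_{ij}(t,t'),
\qquad\mu_{ij}=\sum_{a,b\ne0}\mu_{ij,ab}\,t^at'^b,
\]
where $\lambda_{ij}=\log(r_{ij}(t,0)/\rho_{ij})$.
The polynomial $\lambda_{ij}$ depends on $j$ only through its class $J$, and it vanishes unless $J$ is a target.
Suppose that $\iota$ has class sizes $\bn$, and put $S_{ia}=\sum_{\iota(v)=i}t_v^a$.
The sum of the logarithms over all pairs $u<v$ is
\[
\sum_vA_{\iota(v)}(t_v,\bn)+\tfrac12\sum_{i,j,a,b}\mu_{ij,ab}S_{ia}S_{jb},
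\]
where $A_i(t,z)=\sum_Jz_J\lambda_{iJ}(t)-\lambda_{ii}(t)-\tfrac12\mu_{ii}(t,t)$.
By \eqref{eq:gauss}, the exponential of the quadratic term is $\E$ applied to a product over the elements.
Explicitly, define
\[
F_I(\xi,\bar\xi,z)=\sum_{i\in I}w_i\,[t^{\mathbf k_i}]\exp\Bigl(A_i(t,z)+\sum_{a\neq0}t^a\bigl(\xi_{ia}+\tfrac12\sum_{j,b}\mu_{ij,ab}\bar\xi_{jb}\bigr)\Bigr),
\]
a polynomial of degree at most $k$.
Grouping the maps $\iota$ by their class sizes gives
\[
Z=\sum_{\sum_I n_I=n}\frac{n!}{\bn!}\prod_I\rho_{II}^{\binom{n_I}2}\prod_{I<I'}\rho_{II'}^{n_In_{I'}}\;\E\Bigl[\prod_IF_I(\xi,\bar\xi,z)^{n_I}\Bigr]_{z_J=n_J}.
\]

Now substitute $z_J=(\beta^{n_J}-1)/(\beta-1)$ instead of $z_J=n_J$.
The result $Z(\beta)$ is a polynomial of degree at most $kn^2$ with $Z(1)=Z$.
It suffices to evaluate it at $\beta=2,\dots,kn^2+2$.
For such a $\beta$, put $z_J=(\zeta_J-1)/(\beta-1)$ in $F_I$, and let $G=\sum_Is_IF_I$.
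Then $M(y)=\bl!\,[\zeta^{\bl}]\,\E\prod_IF_I^{n_I}$, where this last $\E$ acts on $\xi,\bar\xi$ only.
Setting $\zeta_J=\beta^{n_J}$ yields $Z(\beta)=n!\sum_{y\in\cY}W(y)M(y)/y!$.
\end{proof}

\subsection{Transfer Matrices}
The next lemma moves the counting parameters into the size of some matrices.

\begin{definition}
A \emph{transfer system} is a family of square integer matrices $\Phi(y,y')$ of constant size, defined for $y\le y'$ in $\N^D$, such that $\Phi(y,y)$ is the identity and $\Phi(y,y')\Phi(y',y'')=\Phi(y,y'')$.
For each unit vector $\mathbf e_i$, the entries of $\Phi(y,y+\mathbf e_i)$ must be polynomials in $y$ of bounded degree with integer coefficients of $O(\log n)$ bits.
\end{definition}

\begin{lemma}\label{lem:transfer}
Given $G$ as in Lemma~\ref{lem:moments}, one can find, in time $n^{O(1)}$, transfer systems $\Phi_1,\dots,\Phi_{O(n)}$ and rational linear functionals $f_j$ on matrices such that $M(y)=\sum_jf_j(\Phi_j(0,y))$ for all $y\in\cY$.
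\end{lemma}
\begin{proof}
List all variables and their conjugates as $X_1,\dots,X_\nu$, starting with $\bar s,\bar\zeta$, and pad $y$ with zeros.
For now, regard the coefficient vector $\gamma$ of $G$ as indeterminate.
Fix an integer $\delta>\max(2,\deg G)$, and define a power series in $\eta$ by
\[
\cL(f)=\E\Bigl[f\exp\Bigl(G+\frac\eta\delta\sum_iX_i^\delta\Bigr)\Bigr].
\]
Each coefficient is a finite sum, since every monomial of $G$ raises the degree in $s$ but not in $\bar s$.
Clearly $M(y)=[\eta^0]\cL(X^y)$.

Let $\tau=1/\eta$, and let $G_0$ be $G$ minus the sum of $X\bar X$ over all conjugate pairs.
Define
\[
\nabla_if=X_i^\delta f+\tau\bigl(f+X_i\partial_if+X_i(\partial_iG_0)f\bigr).
\]
Applying the first identity in \eqref{eq:gauss} to $X_if$ times the exponential gives $\cL(\nabla_if)=0$.
The operators $\nabla_i$ commute, because $\nabla_i=\tau(1+X_i\partial_i+X_i(\partial_iP))$ for the single polynomial $P=G_0+\frac\eta\delta\sum_jX_j^\delta$.

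\emph{The matrices.}
Work with polynomials in $X$ over $\Z[y,\tau,\tau\gamma]$.
Let $\cN_y$ be the sum of the images of the operators $\nabla_i+\tau y_i$.
For $a\in\N^\nu$ and $\sigma\in\{0,\dots,\delta-1\}^\nu$, the polynomial $\prod_i(\nabla_i+\tau y_i)^{a_i}X^\sigma$ equals $X^{\delta a+\sigma}$ plus terms of lower degree.
Hence these polynomials form a basis.
By commutativity, those with $a\ne0$ span $\cN_y$.
So the quotient by $\cN_y$ is free on the monomials $X^\sigma$, and this remains true when the parameters are specialized.

Multiplication by $X^{y'-y}$ maps $\cN_{y'}$ into $\cN_y$.
Let $\Phi(y,y')$ be the matrix of the induced map of quotients.
These matrices compose as required, and their unit steps are fixed integer polynomials in $y,\tau,\tau\gamma$.
Since $\cL$ vanishes on $\cN_0$,
\[
M(y)=\sum_{\sigma,j}c_{\sigma,j}\,[\tau^j]\,\Phi(0,y)_{\sigma,0},\qquad c_{\sigma,j}=[\eta^j]\cL(X^\sigma).
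\]
On $\cY$, the degree of $\Phi(0,y)$ in $\tau$ is $O(n)$.
Interpolate at $O(n)$ consecutive multiples of the common denominator of the actual coefficients $\gamma$.
Each such value of $\tau$ gives a transfer system.

\emph{The coefficients.}
It remains to compute $c_{\sigma,j}$ for $j=O(n)$.
By its definition, $c_{\sigma,j}$ is a polynomial in $\gamma$ of degree $O(n)$, with coefficients of $O(n\log n)$ bits over a common denominator.
We have $\frac{d}{d\eta}\cL(X^\sigma)=\frac1\delta\cL(X^\sigma\sum_iX_i^\delta)$.
Reducing modulo $\cN_0$ turns this into a fixed linear differential system over $\Q(\gamma,\eta)$.
Each $\cL(X^\sigma)$ therefore satisfies a scalar linear differential equation.
Comparing coefficients \cite{stanley} gives a recurrence $\sum_{i=0}^oa_i(j,\gamma)c_{\sigma,j+i}=0$ for large $j$, with fixed polynomials $a_i$ and $a_o\ne0$.

The leading coefficient may vanish at the actual $\gamma$.
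So fix an integer vector $\gamma^*$ with $a_o(j,\gamma^*)\neq0$ for all large $j$.
Run the recurrence at $\gamma+\theta(\gamma^*-\gamma)$ over $\Q[\theta]$, starting from a fixed number of initial terms.
Every divisor is nonzero at $\theta=1$, and every division is exact.
The polynomials have degree $O(n)$ and coefficients of $O(n\log n)$ bits.
Finally, set $\theta=0$.
\end{proof}

\section{Three-Party Quadratic Sums}\label{sec:three}
The notation of this section is independent of the previous one.
Fix a dimension $s$, and put $\cC=\{0,\dots,N-1\}^s$ and $V=N^s$.
We sum $f(a)g(b)h(c)$ times a quadratic exponential over $\cC^3$.
There are $V^3$ terms, and we aim at time about $V^{\omega/2}$.

Write $\e(\theta)=\exp(2\pi\mathrm i\theta)$.
Let $|\cdot|$ be the maximum norm on vectors and $\|\cdot\|$ the distance to the integer lattice in that norm.
Fix $\varepsilon>0$.
An error is \emph{negligible} if it can be made smaller than any prescribed fixed power of $1/N$.
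All numbers in this section have $O(\log N)$ bits (see the appendix).

\subsection{Three Tools}
We begin with standard facts.
The second is a form of the non-uniform fast Fourier transform \cite{dutt}, and the third is Ruzsa's covering lemma \cite{ruzsa}.

\begin{lemma}\label{lem:tools}
The following hold in any fixed dimension $t$.
\begin{enumerate}
\item \emph{(Separation.)}
Let $\Psi$ be smooth, with derivatives of each order bounded on each fixed cube independently of $N$.
On a fixed cube, $\Psi$ is, up to negligible error, a combination of $O(V^\varepsilon)$ functions $x\mapsto\e(\theta\cdot x)$ with bounded coefficients.
\item \emph{(Queries.)}
Let $F$ be an array on a box $U\subset\Z^t$ with $\log|U|=O(\log N)$.
After preprocessing in time $O(|U|V^{2\varepsilon})$, the sum of $F(u)\e(\theta\cdot u)$ over any sub-box, for any $\theta$, can be found up to negligible error in time $O(V^{2\varepsilon})$.
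\item \emph{(Covering.)}
For finite nonempty subsets $\mathcal A,\cS$ of an abelian group, a greedy scan finds $X\subseteq\mathcal A$ with $|X|\le|\mathcal A+\cS|/|\cS|$.
It also represents each element of $\mathcal A$ as an element of $X+\cS-\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Multiply $\Psi$ by a fixed smooth cutoff and extend it periodically.
Its Fourier coefficients decay faster than any power.
Trigonometric interpolation with $\lceil V^{\varepsilon/t}\rceil$ nodes per axis, computed by an FFT, therefore has negligible error.

(2) A sub-box is a disjoint union of polylogarithmically many products of dyadic intervals.
All such products in $U$ have total size $|U|$ times a polylogarithmic factor.
Translate one of them to the origin, and let its sides be $L_i$.
Write $\theta=\theta^0+\delta$ with $L_i\theta^0_i\in\Z$ and $|\delta_i|\le1/L_i$.
Apply (1) to $\e(\delta\cdot u)$ in the variables $L_i\delta_i$ and $u_i/L_i$.
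Each resulting term is answered from one precomputed discrete Fourier transform.

(3) Scan $\mathcal A$.
Put each unmarked element $x$ into $X$ and mark $x+\cS-\cS$.
The sets $x+\cS$ with $x\in X$ are disjoint subsets of $\mathcal A+\cS$.
\end{proof}

\subsection{Reduction to Matrix Multiplication}
For a real $s\times s$ matrix $B$, let $\kappa(B)$ be the number of $b\in\Z^s$ with $|b|\le N$ and $\|Bb\|\le1/N$.
This measures how degenerate $B$ is modulo one.

\begin{lemma}\label{lem:analytic}
Let $A,B,C$ be rational $s\times s$ matrices, let $f,g,h$ be complex arrays on $\cC$, all with entries of $O(\log N)$ bits, and let $\kappa=\max(\kappa(B),\kappa(C))$.
Then
\[
\sum_{a,b,c\in\cC}f(a)g(b)h(c)\,\e\bigl(b\cdot Aa+c\cdot(Bb+Ca)\bigr)
\]
can be computed up to negligible error in time $O(\kappa^{O(1)}V^{\omega/2+O(\varepsilon)})$.
The constants in the exponents are absolute.
\end{lemma}
\begin{proof}
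Write $X\lesssim Y$ for $X=O(\kappa^{O(1)}V^{O(\varepsilon)}Y)$.
We first eliminate $c$.
Then we find a large progression on which the remaining bilinear phase is almost symmetric.
A Fourier transform along that progression leaves only matrix products.

\medskip\noindent\emph{Step 1: eliminating $c$.}
For $Y\ge1$, let
\[
\cG(Y)=\{(a,b)\in\Z^{2s}:\ |a|,|b|\le YN,\ \|Ca-Bb\|\le Y/N\}.
\]
For $\lambda=(a,b)\in\Z^{2s}$, put $\beta(\lambda)=b$ and $\langle x,\lambda\rangle=x\cdot Aa$.

Divide the torus $(\R/\Z)^s$ into $V$ \emph{bins} of side $1/N$.
A cube of side $N$ contains at most $\kappa$ points $b$ with $Bb$ in a given bin, as one sees by taking differences.
The same holds for $C$.
Hence $|\cG(Y)|=O(Y^{3s}\kappa V)$, and sorting into bins lists $\cG(3)$ in time $\lesssim V$.
Some bin contains $Ca-Bb$ for at least $V$ pairs in $\cC^2$, so $|\cG(1)|\ge V$.
Each value of $\beta$ occurs $O(\kappa)$ times in $\cG(1)$.
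We can therefore fix $\cP\subseteq\cG(1)$ with $|\cP|\gtrsim V$ on which $\beta$ is injective.

Scan the points $a\in\cC$.
Attach $a$ to an earlier \emph{center} $a_0$ if some $\lambda=(a-a_0,\beta)$ lies in $\cG(1)$.
Otherwise make $a$ a center, attached to itself with $\lambda=0$.
For distinct centers, the sets $Ca_0+B\cC$ meet disjoint sets of bins.
Each meets at least $V/\kappa$ bins, so there are at most $\kappa$ centers.

If $a$ is attached to $a_0$ through $\lambda$, then the phase is congruent modulo one to
\[
b\cdot Aa_0+\langle b,\lambda\rangle+c\cdot\bigl(B(b+\beta(\lambda))+Ca_0\bigr)+c\cdot\delta_a,\qquad|\delta_a|\le1/N.
\]
Separate $\e(c\cdot\delta_a)$ in the variables $c/N$ and $N\delta_a$.
For each center and each resulting term, the sum over $c$ is a function $k$ of $b+\beta(\lambda)$.
We tabulate $k(x)$ for $|x|\le2N$ by $O(V)$ queries, and set it to zero elsewhere.
After absorbing factors into $f$ and $g$, we are left with $\lesssim1$ sums
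\begin{equation}\label{eq:T}
T=\sum_{\lambda\in\cG(1)}\sum_{b\in\cC}f(\lambda)\,g(b)\,k(b+\beta(\lambda))\,\e(\langle b,\lambda\rangle).
\end{equation}

\medskip\noindent\emph{Step 2: an almost symmetric progression.}
Put $K_i=\lceil V^{\varepsilon/(i+s)}\rceil$.
We choose $v_1,v_2,\ldots\in\cG(2)$ one at a time.
Given $v_1,\dots,v_t$, define
\[
U=\prod_{i\le t}\{0,\dots,K_i-1\},\qquad\lambda_u=\sum_iu_iv_i,\qquad\beta_u=\beta(\lambda_u)\qquad(u\in\Z^t),
\]
and the additive map $\sigma:\Z^{2s}\to(\R/\Z)^t$ with
\[
\sigma(\lambda)_i=\langle\beta(\lambda),v_i\rangle-\langle\beta(v_i),\lambda\rangle.
\]
We maintain two properties: $u\mapsto\beta_u$ is injective on $U$, and
\begin{equation}\label{eq:sym}
\|\sigma(v_i)_l\|\le1/(K_iK_l)\qquad\text{for }l<i.
\end{equation}

Divide $(\R/\Z)^t$ into $|U|$ coarse bins with sides $1/K_i$.
Divide each of them into $K_{t+1}^t$ fine bins with sides $1/(K_iK_{t+1})$.
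Suppose that $\sigma$ maps more than $2^t|U|K_{t+1}$ points of $\cP$ into one fine bin, and fix one such point $\lambda'$.
Since $\beta$ is injective on $\cP$, another such point $\lambda$ satisfies
\[
j\,\beta(\lambda-\lambda')\notin\{\beta_u:u\in U-U\}\qquad\text{for }1\le j<K_{t+1}.
\]
Then $v_{t+1}=\lambda-\lambda'$ preserves both properties.
If there is no such bin, we stop.

An extension requires $|U|<|\cP|\le3^sV$, whereas $|U|\ge V^{\varepsilon\sum_{i\le t}1/(i+s)}$.
The harmonic series diverges, so we stop with $t$ bounded in terms of $s$ and $\varepsilon$, and with $|U|\lesssim V$.
Put $\mu=\lceil V/|U|\rceil$.
Since $K_{t+1}^{t+1}=O(V^\varepsilon)$, the set $\sigma(\cP)$ meets at least $|\cP|/(2^t|U|K_{t+1}^{t+1})\gtrsim\mu$ coarse bins.
There are only $|U|$ coarse bins, so
\begin{equation}\label{eq:mu}
\mu\lesssim|U|,\qquad\mu|U|\lesssim V,\qquad\mu\lesssim V^{1/2}.
\end{equation}
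Let $M$ be the symmetric matrix with $M_{il}=\langle\beta(v_i),v_l\rangle$ for $i\le l$.
By \eqref{eq:sym}, there is a matrix $E$ with $|E_{il}|\le1/(K_iK_l)$ such that, for all $u,u'\in\Z^t$,
\begin{equation}\label{eq:ME}
\langle\beta_u,\lambda_{u'}\rangle\equiv u\cdot Mu'+u\cdot Eu'\pmod1.
\end{equation}

\medskip\noindent\emph{Step 3: covers.}
Let $\Xi=\prod_i(K_i^{-1}\Z)/\Z$, a group of order $|U|$.
Round the points of $\sigma(\cP)$ down to $\Xi$.
Let $\cS$ consist of $\mu$ of the rounded values, or of all of them if there are fewer.
Then $|\cS|\gtrsim\mu$, and covering $\Xi$ by means of $\cS$ gives $\lesssim|U|/\mu$ \emph{base frequencies}.
For every $\xi\in\Xi$, it also gives a base frequency $\xi_0$ and a difference $j_\xi\in\cP-\cP\subseteq\cG(2)$ with
\begin{equation}\label{eq:xi}
\xi+\sigma(j_\xi)\equiv\xi_0+\delta_\xi\pmod1,\qquad|\delta_{\xi,i}|\le1/K_i.
\end{equation}

We have $\lambda_u\in\cG(1+2tK_1)$ for $u\in U$, and $K_1^s=O(V^\varepsilon)$.
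So a cube of radius $O(N)$ has a cover of size $\lesssim\mu$ with respect to $\{\beta_u:u\in U\}$.
The same is true of $\cG(1)$ and $\cG(3)$ with respect to $\{\lambda_u:u\in U\}$.
Let $X_0$ cover $\cC$, and let $X$ and $X_1$ cover the cubes of radius $3N$ and $6N$.
Let $Y_0$ and $Y$ cover $\cG(1)$ and $\cG(3)$.
All the covers are found in time $\lesssim V$.

The covers $X_0$ and $Y_0$ give fixed representations $b=x_0+\beta_{\bar u}$ and $\lambda=y_0+\lambda_{\bar u'}$.
Given $\xi$, put $j=j_\xi$ and look up the representations $x_0-\beta(j)=x+\beta_{u_0}$ and $y_0+j=y+\lambda_{u'_0}$.
With $u=\bar u+u_0$ and $u'=\bar u'+u'_0$, we get
\begin{equation}\label{eq:rep}
b=x+\beta(j)+\beta_u,\qquad\lambda=y-j+\lambda_{u'},
\end{equation}
where $x\in X$, $y\in Y$ and $|u_i|,|u'_i|<2K_i$.
The pair $(x,u)$ depends only on $(\xi,b)$, and the pair $(y,u')$ only on $(\xi,\lambda)$.

\medskip\noindent\emph{Step 4: splitting the phase.}
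Fix a smooth $\chi$ supported in $(-1,1)^t$ with $\chi(0)=1$.
Write $z/K$ for $(z_i/K_i)_i$.
Then
\begin{gather*}
T=\frac1{|U|}\sum_{\xi\in\Xi}\sum_{\lambda,b}\sum_{z\in\Z^t}\chi(z/K)\,f(\lambda)\,g(b)\,k(b+\beta(\lambda)+\beta_z)\,\e(\Theta),\\
\Theta=\langle b,\lambda\rangle+\langle b,\lambda_z\rangle+\langle\beta_z,\lambda\rangle+\tfrac12z\cdot Mz+\xi\cdot z,
\end{gather*}
because averaging over $\xi$ leaves only $z=0$.
For each $\xi$, insert \eqref{eq:rep} and replace $z$ by $w=u+u'+z$.
The argument of $k$ becomes $x+\beta(y)+\beta_w$.
We may let $w$ range over the fixed box $|w_i|<5K_i$, which contains all terms with $\chi(z/K)\ne0$.

By bilinearity, the first three terms of $\Theta$ add up, modulo one, to
\begin{multline*}
-\langle x+\beta_u,j\rangle+\langle\beta(j),\lambda\rangle+\sigma(j)\cdot z+\langle x,y\rangle+\langle x,\lambda_{w-u}\rangle+\langle\beta_{w-u'},y\rangle\\
+\langle\beta_u,\lambda_{u'}\rangle+\langle\beta_u,\lambda_z\rangle+\langle\beta_z,\lambda_{u'}\rangle.
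\end{multline*}
Since $M$ is symmetric,
\[
u\cdot Mu'+u\cdot Mz+z\cdot Mu'+\tfrac12z\cdot Mz=\tfrac12(w\cdot Mw-u\cdot Mu-u'\cdot Mu').
\]
Using \eqref{eq:ME} and \eqref{eq:xi}, we obtain $\Theta\equiv\Theta_1+\Theta_2+\Theta_3+\Theta_4\pmod 1$, where
\begin{align*}
\Theta_1&=-\langle x+\beta_u,j\rangle-\langle x,\lambda_u\rangle-\tfrac12u\cdot Mu-\xi_0\cdot u,\\
\Theta_2&=\langle\beta(j),y-j+\lambda_{u'}\rangle-\langle\beta_{u'},y\rangle-\tfrac12u'\cdot Mu'-\xi_0\cdot u',\\
\Theta_3&=\langle x,y\rangle+\langle x,\lambda_w\rangle+\langle\beta_w,y\rangle+\tfrac12w\cdot Mw+\xi_0\cdot w,\\
\Theta_4&=\delta_\xi\cdot z+u\cdot Eu'+u\cdot Ez+z\cdot Eu'.
\end{align*}
The important point is that $\Theta_3$ depends on $\xi$ only through $\xi_0$.

The term $\Theta_4$ is a polynomial with bounded coefficients in the bounded variables $u_i/K_i$, $u'_i/K_i$, $w_i/K_i$ and $K_i\delta_{\xi,i}$.
Separate $\chi(z/K)\e(\Theta_4)$ in these variables.
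Up to negligible error, $T$ becomes a sum of $\lesssim1$ expressions
\begin{equation}\label{eq:mm}
\sum_{\xi\in\Xi}c_\xi\sum_{x\in X}\sum_{y\in Y}G(\xi,x)\,H_{\xi_0}(x,y)\,F(\xi,y).
\end{equation}
Here the $c_\xi$ are known scalars and, for some fixed vectors $\theta_1,\theta_2,\theta_3$,
\begin{align*}
G(\xi,x)&=\sum_{b:\,x(\xi,b)=x}g(b)\,\e(\Theta_1+\theta_1\cdot u),\\
F(\xi,y)&=\sum_{\lambda:\,y(\xi,\lambda)=y}f(\lambda)\,\e(\Theta_2+\theta_2\cdot u'),\\
H_{\xi_0}(x,y)&=\sum_{|w_i|<5K_i}k(x+\beta(y)+\beta_w)\,\e(\Theta_3+\theta_3\cdot w).
\end{align*}

\medskip\noindent\emph{Step 5: the cost.}
For each $x_0\in X_0$, preprocess the array $\bar u\mapsto g(x_0+\beta_{\bar u})\e(-\frac12\bar u\cdot M\bar u)$ on $U-U$.
An entry is set to zero unless $(x_0,\bar u)$ is the fixed representation of a point of $\cC$.
For fixed $(\xi,x_0)$, the values $x$ and $u_0$ are fixed, and $\Theta_1+\theta_1\cdot u$ is $-\frac12\bar u\cdot M\bar u$ plus an affine function of $\bar u$.
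So one query gives the contribution of $x_0$ to $G(\xi,x)$.
Thus $G$ needs $|U||X_0|\lesssim V$ queries.
The array $F$ is treated in the same way, using $Y_0$.

For each $x_1\in X_1$, preprocess $\bar w\mapsto k(x_1+\beta_{\bar w})\e(\frac12\bar w\cdot M\bar w)$ on the box $|\bar w_i|<6K_i$.
Write $x+\beta(y)=x_1+\beta_{w_0}$ and substitute $\bar w=w+w_0$.
Each entry of $H_{\xi_0}$ is then one sub-box query.
There are $\lesssim(|U|/\mu)\mu^2\lesssim V$ entries in all.
The preprocessing for $F$, $G$ and $H$ takes time $\lesssim\mu|U|\lesssim V$.

Finally, split $\Xi$ into $\lesssim|U|/\mu$ groups, each with at most $\mu$ elements and a common base frequency.
For one group, the sum over $x$ in \eqref{eq:mm} is a product of two matrices whose dimensions are all $\lesssim\mu$.
By \eqref{eq:mu}, the total cost is
\[
\lesssim V+\frac{|U|}\mu\,\mu^\omega\lesssim V\mu^{\omega-2}\lesssim V^{\omega/2}.\qedhere
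\]
\end{proof}

\subsection{Exact Evaluation}
We now remove both the error and the dependence on $\kappa$.
To do so, we interpolate from non-degenerate instances over a finite field, following Lipton's random self-reduction \cite{lipton}.

\begin{theorem}\label{th:three}
Fix $s$ and $c_0$, and let $N\le H\le N^{c_0}$.
Let $f,g,h$ be integer arrays on $\cC$ with entries of $O(\log N)$ bits.
Let $Q$ be a polynomial of degree at most two in $3s$ variables, with integer coefficients of absolute value at most $H$.
Then all coefficients of the Laurent polynomial
\[
\sum_{a,b,c\in\cC}f(a)g(b)h(c)\,z^{Q(a,b,c)}
\]
can be computed deterministically in time $O(H^{O(1)}N^{\omega s/2})$.
\end{theorem}
\begin{proof}
The exponents are $O(H^3)$ in absolute value, and the coefficients have $O(\log N)$ bits.
By interpolation and Chinese remaindering, it suffices to evaluate the sum at each $z\in\F_\ell^*$, for a constant number of primes $\ell\in[H^4,2H^4]$.
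Fix $\ell$ and $z$.
For a vector $R\in\F_\ell^s$ to be chosen, put
\[
P(t)=\sum_{a,b,c}f(a)g(b)h(c)\,z^{Q(a,b,c)}\prod_{i=1}^s(1+tR_i)^{(a_i+b_i)c_i}.
\]
We want $P(0)$.
Since $\deg P\le2sN^2$, it suffices to find $P(t)$ for those $t\neq0$ at which no $1+tR_i$ vanishes.

Let $\gamma$ generate $\F_\ell^*$, and put $r=\ell-1$.
Write $z=\gamma^{j_0}$ and $1+tR_i=\gamma^{j_i}$.
Then $P(t)=\Pi(\gamma)$, where
\[
\Pi(Z)=\sum_{a,b,c} f(a)g(b)h(c)Z^{Q'(a,b,c)},\qquad Q'=j_0Q+\sum_ij_i(a_i+b_i)c_i.
\]
Let $\zeta=\e(1/r)$, and let $u$ range over the units modulo $r$.
The numbers $\tau_j=\sum_u\Pi(\zeta^u)\zeta^{-uj}$ are traces of algebraic integers, so they are integers.
We find them by rounding, once the values $\Pi(\zeta^u)$ are known up to negligible error.
The ring homomorphism $\Z[\zeta]\to\F_\ell$ with $\zeta\mapsto\gamma$ shows that $\sum_{j=0}^{r-1}\tau_j\gamma^j=r\,\Pi(\gamma)$ in $\F_\ell$.
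This gives $P(t)$.

Absorb the terms of $Q'$ that involve at most one party into the arrays.
Then $\Pi(\zeta^u)$ has the form treated in Lemma~\ref{lem:analytic}, with
\[
B=B_u+\mathrm{diag}(uj_i/r),\qquad C=C_u+\mathrm{diag}(uj_i/r),
\]
where $B_u$ and $C_u$ do not depend on $R$.
It remains to choose $R$ so that $\kappa$ is small for all $t\ne0$ and all $u$.

Let $R$ be uniformly random, and put $j_i=0$ when $1+tR_i=0$.
For fixed $t$, the $j_i$ are independent, and each takes any given value with probability at most $2/\ell$.
Let $|b|\le N$ and $b_i\ne0$.
As $j_i$ varies, $uj_ib_i/r$ runs through equally spaced points modulo one, each $\gcd(b_i,r)\le N$ times.
So $\|(Bb)_i\|\le1/N$ for at most $2r/N+N\le3r/N$ values of $j_i$.
This event has probability at most $6/N$.
The expectation of $\kappa(B)$ is therefore at most $(1+2N\cdot6/N)^s=13^s$, and the same holds for $\kappa(C)$.

Hence $\sum_{t,u}(\kappa(B)+\kappa(C))$ has expectation $O(\ell^2)$.
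Fix $R_1,\dots,R_s$ in turn, each time minimizing the conditional expectation.
The rows are independent, so each conditional expectation is a sum over $t,u,b$ of products of $s$ explicit probabilities.
It is computed in time $O(\ell^{O(1)}V)$.
The resulting $R$ has $\kappa=O(\ell^2)$ for all $t$ and $u$.
Apply Lemma~\ref{lem:analytic} with $\varepsilon=1/s$.
\end{proof}

\section{Improving the Upper Bound}\label{sec:bound}
We return to the notation of Section~\ref{sec:sums}.
The factor $W(y)$ is a quadratic exponential, as Theorem~\ref{th:three} requires.
However, $\Phi(0,y)$ couples all $D$ coordinates, so we cannot give each party a third of them.
Instead, each party receives a third of the \emph{digits} of every coordinate.
This works because transfer matrices over short distances have few bits, and they are periodic modulo small primes.

\subsection{Linear Chinese Remaindering}
We need to recombine residues by a linear formula.
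The explicit Chinese remainder theorem \cite{bernstein} provides one.

\begin{lemma}\label{lem:crt}
Let $\ell$ be a positive integer, and let $\pi$ range over a finite set of primes with product $\Pi$.
One can efficiently compute rationals $\gamma_\pi$ with $|\gamma_\pi|\le\pi\ell$ and the following property.
For all integers $z$ and $z_\pi\equiv z\pmod\pi$, the number $\sum_\pi\gamma_\pi z_\pi$ is within $\ell|z|/\Pi$ of an integer congruent to $z$ modulo $\ell$.
\end{lemma}
\begin{proof}
Let $c_\pi\in[0,\pi)$ be the inverse of $\Pi/\pi$ modulo $\pi$.
Let $a_\pi,a\in[0,\ell)$ be the residues of $\Pi/\pi$ and $\Pi$ modulo $\ell$.
Then $j=\sum_\pi c_\pi z_\pi/\pi-z/\Pi$ is an integer, and $\sum_\pi c_\pi a_\pi z_\pi-ja\equiv z\pmod\ell$.
The left side equals $\sum_\pi c_\pi(a_\pi-a/\pi)z_\pi+az/\Pi$.
Take $\gamma_\pi=c_\pi(a_\pi-a/\pi)$.
\end{proof}

The integers $z_\pi$ need not be reduced modulo $\pi$.
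This allows us to nest two applications of the lemma.

\subsection{The Three-Party Encoding}
Fix a transfer system $\Phi$.
For boxes $\fB\supseteq\fB'$ in $\N^D$, with extreme corners denoted by $\min$ and $\max$, define the integer matrix
\[
\Lambda(\fB,\fB')=\frac{(\max\fB)!}{(\max\fB')!}\,\Phi(\min\fB,\min\fB').
\]
It is multiplicative along chains of boxes.
Modulo a prime $\pi$, it is unchanged when both boxes are translated by the same vector in $\pi\Z^D$.
If $\fB$ has sides at most $B$ and coordinates $O(n)$, then its entries have $O(B\log n)$ bits and can be computed in time $n^{O(1)}$.
We identify a point with the box containing only that point.
For $\fB_0=[0,L)^D$, we have $\Lambda(\fB_0,y)=((L-1)!)^D\,\Phi(0,y)/y!$.

\begin{lemma}\label{lem:split}
For $W$ as in Lemma~\ref{lem:moments}, the matrix $S=\sum_{y\in\cY}W(y)\Lambda(\fB_0,y)$ can be computed in time $n^{\omega D/6+O(1)}$.
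\end{lemma}
\begin{proof}
The entries of $S$ have $O(n^2\log n)$ bits.
So it suffices to compute $S$ modulo each prime $\ell\in[n^3,2n^3]$ that divides none of $\rho_{II'}$ and $\beta$.
Fix such an $\ell$.
We write $[\cdot]_\pi$ for entrywise reduction to $[0,\pi)$.

\medskip\noindent\emph{Step 1: three factors.}
Every interval of $\N$ is partitioned by its maximal dyadic subintervals.
Each of these is the first or the last dyadic interval of its length inside the given interval, since otherwise its parent would fit too.
Products of maximal dyadic subintervals partition a box into \emph{pieces}.

Put $B_1=L^{2/3}$ and $B_2=L^{1/3}$.
Both are powers of two.
For primes $\pi_1\le B_1\log^2n$ and $\pi_2\le B_2\log^2n$, associate the following objects with $y\in\fB_0$.
\begin{enumerate}
\item $\fB_1$ is the cube $B_1a+[0,B_1)^D$, with $a\in\N^D$, that contains $y$.
\item With $\kappa_1=\lfloor\min\fB_1/\pi_1\rfloor$, put $\fB_1'=\fB_1-\pi_1\kappa_1$ and $y'=y-\pi_1\kappa_1$.
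Let $\fD_1$ be the piece of $\fB'_1$ that contains $y'$.
\item $\fB_2$ is the intersection of $\fD_1$ with the cube $B_2b+[0,B_2)^D$, $b\in\N^D$, that contains $y'$.
\item With $\kappa_2=\lfloor\min\fB_2/\pi_2\rfloor$, put $\fB'_2=\fB_2-\pi_2\kappa_2$ and $y''=y'-\pi_2\kappa_2$.
Let $\fD_2$ be the piece of $\fB'_2$ that contains $y''$.
\end{enumerate}
Define matrices with entries of $O(\log n)$ bits by
\begin{align*}
T_1&=[\Lambda(\fB_0,\fB_1)]_\ell\,[\Lambda(\fB_1',\fD_1)]_{\pi_1},\\
T_2&=[\Lambda(\fD_1,\fB_2)]_{\pi_1}\,[\Lambda(\fB'_2,\fD_2)]_{\pi_2},\\
T_3&=[\Lambda(\fD_2,y'')]_{\pi_2}.
\end{align*}

By Chebyshev's estimate, the primes up to $B_i\log^2n$ have product $2^{\Omega(B_i\log^2n)}$.
The entries of $\Lambda(\fB_i,\cdot)$ have only $O(B_i\log n)$ bits.
The errors in the next two applications of Lemma~\ref{lem:crt} are therefore $2^{-\Omega(\log^2n)}$.

For fixed $\pi_1$, the matrix $[\Lambda(\fB'_2,\fD_2)]_{\pi_2}T_3$ is congruent to $\Lambda(\fB_2,y')$ modulo $\pi_2$.
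Combining over $\pi_2$ approximates an integer matrix congruent to $\Lambda(\fB_2,y')$ modulo $\pi_1$.
Multiplying on the left by $[\Lambda(\fB_1',\fD_1)]_{\pi_1}[\Lambda(\fD_1,\fB_2)]_{\pi_1}$ turns that integer matrix into one congruent to $\Lambda(\fB_1,y)$ modulo $\pi_1$.
Now combine over $\pi_1$ with target modulus $\ell$, and multiply on the left by $[\Lambda(\fB_0,\fB_1)]_\ell$.
The coefficients $\gamma_{\pi_1\pi_2}$ that arise do not depend on $y$, and their absolute values are $n^{O(1)}$.
Consequently, rounding
\begin{equation}\label{eq:round}
\sum_{\pi_1,\pi_2}\gamma_{\pi_1\pi_2}\sum_{y\in\cY}[W(y)]_\ell\,T_1T_2T_3
\end{equation}
to the nearest integer matrix gives $S$ modulo $\ell$.
It remains to compute the inner sum exactly for fixed $\pi_1,\pi_2$.

\medskip\noindent\emph{Step 2: three independent indices.}
The \emph{pattern} of $y$ records, for each side of $\fD_1$ and $\fD_2$, its length and whether it is the first dyadic interval of that length in the corresponding side of $\fB'_1$ or $\fB'_2$.
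There are polylogarithmically many patterns, so fix one.
Call a coordinate \emph{long} if the side of $\fD_1$ there is at least $B_2$, and \emph{short} otherwise.
The \emph{position} of a dyadic interval is its left end divided by its length.
With $N_0=\lceil2B_2\log^2n\rceil$, each party holds an index in $[0,N_0)^D$.
\begin{itemize}
\item The first holds $a$.
This determines $\kappa_1$, the positions of $\fD_1$, and $T_1$.
\item The second holds $b_i$ in each long coordinate $i$, and a copy of $a_i$ in each short one.
In a long coordinate, $b_i$ determines the side of $\fB_2$, and hence the side of $\fD_1$ containing it.
In a short coordinate, those two sides coincide and are determined by $a_i$.
So this index determines $\kappa_2$, the positions of $\fD_2$, and $T_2$.
\item The third holds $y''$.
This determines the positions of $\fD_2$, and $T_3$.
\end{itemize}
A party sets its matrix to zero if a piece prescribed by the pattern does not exist.

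Call a triple of indices \emph{consistent} if it meets four conditions.
The first two parties agree on the positions of $\fD_1$ in long coordinates.
They agree on $a_i$ in short coordinates.
The last two parties agree on the positions of $\fD_2$.
Finally, $y=\pi_1\kappa_1+\pi_2\kappa_2+y''$ satisfies $\sum_In_I=n$.

For a consistent triple whose pieces exist, we have $y''\in\fD_2\subseteq\fB'_2$, hence $y'\in\fB_2\subseteq\fD_1\subseteq\fB_1'$, hence $y\in\fB_1$.
Such triples therefore correspond bijectively to the points of $\cY$ with the given pattern.

\medskip\noindent\emph{Step 3: making the rounding linear.}
The point $y$ and the consistency conditions are affine in the indices, the entries of $\kappa_1,\kappa_2$, and the positions.
A party needs at most four of these derived quantities per coordinate.
Each is the floor of a rational affine function, with coefficients $O(n)$, of the index and of earlier derived quantities.

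Let $N_1=\lceil N_0^{1/D}\rceil$, and write each coordinate of an index with $D$ digits in base $N_1$.
Treat the derived quantities in order.
By induction, the next one is $\lfloor c_0+\sum_jc_jz_j\rfloor$, where the $z_j$ are nonnegative integer variables of size $O(N_1)$.
It equals $\lfloor c_0\rfloor+\sum_j\lfloor c_j\rfloor z_j$ plus an integer between $0$ and $\sum_jz_j$.
Introduce that integer as a new variable of the same party.

Each party now has at most $s=D^2+4D$ variables, in a common range $[0,N)$ with $N=\Theta(N_1)$.
We pad with variables required to be zero, and we set the party's matrix to zero on all tuples that do not come from an index.
All derived quantities have become affine functions with integer coefficients $n^{O(1)}$.
The three tables are filled in time $N^sn^{O(1)}$.

\medskip\noindent\emph{Step 4: a single quadratic polynomial.}
Let $\gamma$ generate $\F_\ell^*$.
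Taking discrete logarithms of $\rho_{II'}$ and $\beta$ gives $W(y)\equiv\gamma^{Q_0(y)/2}\pmod\ell$, where $Q_0$ is an even-valued quadratic polynomial with integer coefficients $O(\ell)$.
Let $H_0=n^{O(1)}$ be an integer bounding $|Q_0(y)|$ over all values of the $3s$ variables.
Let $Q_1$ be the sum of the squares of the affine functions whose vanishing expresses consistency.
Put $Q=Q_0+(2H_0+1)Q_1$.
Then $|Q|\le H_0$ exactly when $Q_1=0$, and in that case $Q=Q_0$.

Each entry of $T_1T_2T_3$ is a sum of a constant number of scalar products $fgh$.
Theorem~\ref{th:three}, with $H=n^{O(1)}$, therefore gives the sum of $T_1T_2T_3$ over the consistent triples with each value of $Q_0$.
Weighting by $[\gamma^{Q_0/2}]_\ell$ and adding over patterns gives the inner sum of \eqref{eq:round}.
Since $N^s=O(N_0^{D+4})$ and $N_0=O(n^{1/3}\log^2n)$, the time is
\[
n^{O(1)}N^{\omega s/2}=n^{\omega D/6+O(1)}.
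\]
The loops over $\ell,\pi_1,\pi_2$ contribute a further factor $n^{O(1)}$.
\end{proof}

\subsection{The Improved Upper Bound}

\begin{theorem}\label{th:main}
Let $\varphi$ be a fixed sentence of the form \eqref{eq:nf} over unary and binary predicates, and let the weights be fixed rationals.
Let $q$ and $d$ be as in Definition~\ref{def:classes}.
Then $\WFOMC(\varphi,n,w,\overline w)$ can be computed exactly and deterministically in time
\[
O\bigl(n^{\alpha+\frac\omega6(q+d)+c}\bigr),
\]
where $c$ is an absolute constant.
In particular, whatever the counting parameters $k_h$ are, the exponent is at most
\begin{enumerate}
\item $\alpha+\frac38p+c$ if $\varphi$ is two-sided, which includes the case $m=0$;
\item $\alpha+\frac34p+c$ if $\varphi$ is unconditional;
\item $\alpha+\frac34\,2^mp+c$ in general.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:moments} leaves $n^{\alpha+O(1)}$ sums $\sum_yW(y)M(y)/y!$.
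By Lemma~\ref{lem:transfer}, each is a known linear combination of the entries of $O(n)$ matrices $\sum_yW(y)\Phi(0,y)/y!$.
Up to the factor $((L-1)!)^D$, Lemma~\ref{lem:split} computes each such matrix in time $n^{\omega D/6+O(1)}$, where $D=q+d$.
The three special cases follow from Lemma~\ref{lem:params} and $\omega\le9/4$.
\end{proof}

\section{Examples}\label{sec:examples}
Table~\ref{tab:examples} lists three benchmark families of \cite{tk}.
For digraphs, we take $R_1=E$ and add $R_2(x,y)\Leftrightarrow E(y,x)$ to $\psi$.
In all three families, setting $t'=0$ leaves only the assignment with no edge between $x$ and $y$, whatever the two cells are.
Hence $q=1$ and $d=0$.
Theorem~\ref{th:main} thus gives one fixed degree for all $k$ and all numbers of colors.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Family & Valid cells in \cite{tk}, $k=5$ & $q+d$, any $k$\\\hline
$k$-regular graphs & 6 & 1\\
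$k$-regular $4$-colored graphs & 24 & 1\\
$k$-regular digraphs & 36 & 1
\end{tabular}
\caption{Quantities that govern the degree}
\label{tab:examples}
\end{table}

At the other extreme, take a $k$-regular graph with $p$ vertex colors, and add uncounted binary relations that give every pair of colors its own weight.
Then $q=p$ and $d=0$.
There are $\Theta(n^{p-1})$ vectors of color counts, and the theorem sums over all of them in time $n^{3p/8+O(1)}$.

These comparisons are asymptotic.
We have not optimized $c$, so the older bounds can be smaller for sentences with few cells and small counting parameters.

\section{Related Work}\label{sec:related}
The closest results are the quadratic bound of T\'oth and Ku\v{z}elka \cite{tk} and the linear bound of Sun et al.\ \cite{sun}.
Both allow real weights in a unit-cost model, and the algorithm of \cite{sun} also handles modulo counting and a linear order.
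Our theorem does not cover those extensions.
FastWFOMC \cite{fast} and the boundary profile decompositions of Zheng et al.\ \cite{zheng} lower the degree by merging cells that interact alike.
Our classes are a simple version of that idea.
The width of \cite{zheng} can be much smaller than $p$, but it equals $p$ when all pair weights are distinct.
The factor $3/8$ in Theorem~\ref{th:main} needs no coincidences among the weights.

Section~\ref{sec:sums} descends from Gessel's theorem that the numbers of regular graphs are P-recursive \cite{gessel} and from its effective versions \cite{cms}.
Lemma~\ref{lem:moments} uses a formal Hubbard--Stratonovich transformation.
Reduction modulo commuting twisted derivatives, as in Lemma~\ref{lem:transfer}, goes back to Dwork \cite{dwork}.

Splitting variables into three groups and multiplying matrices is Williams' method for binary constraint problems \cite{williams}.
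Applied directly to the cell counts of an \fotwo{} sentence, it gives degree $\omega p/3+O(1)$.
Our further factor of two was suggested by the theorem of Bravyi, Fattal and Gottesman \cite{bfg} that tripartite stabilizer states decompose into EPR pairs, GHZ states and local states.
That theorem concerns forms over $\F_2$.
Lemma~\ref{lem:analytic} is an algorithmic counterpart for real forms on integer boxes, where the required subgroups exist only approximately.
Lifting to the integers and reducing modulo smaller primes, as in Lemma~\ref{lem:split}, is an idea of Kedlaya and Umans \cite{ku}.

\section{Conclusion}\label{sec:conclusion}
For rational weights, the degree of WFOMC over \ctwo{} can be bounded independently of the counting parameters.
For two-sided sentences, including universal \fotwo{} sentences, it is at most $3p/8$ plus an absolute constant and the cost of the input's cardinality constraints.
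For other unconditional sentences we obtain $3p/4$, because each target class needs a second summation variable.
We do not know whether that doubling can be avoided.
It is also open whether similar degrees are attainable for arbitrary real weights using field operations only.

\appendix
\section{Bit Complexity}
Only Section~\ref{sec:three} computes approximately.
Each quantity there is a sum of polynomially many (in $N$) products of boundedly many factors, all of polynomial magnitude.
Fixed-point numbers of $O(\log N)$ bits therefore give any prescribed inverse-polynomial accuracy.
Exponentials and standard smooth cutoffs can be evaluated to that accuracy in polylogarithmic time.
Assignments to bins are exact, since the matrices are rational.

The matrix products are computed exactly on the rounded entries, by recursion on a fixed rational bilinear scheme with denominators cleared.
The recursion has depth $O(\log N)$, and each level adds a bounded number of bits.
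So all numbers keep $O(\log N)$ bits.

The exact numbers in Sections~\ref{sec:sums} and~\ref{sec:bound} have $n^{O(1)}$ bits.
The sentence enters their lengths only through constant factors.
Powers of $\log n$ whose exponents depend on the sentence are absorbed by one factor of $n$.
The symbolic step matrices, recurrences and initial terms in Lemma~\ref{lem:transfer} depend on the sentence alone.
They are part of the algorithm, as is usual for data complexity.

\end{document}
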